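# Mean Delay of Slotted Aloha with Batch Service by Counting Pairs of Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In slotted Aloha with batch service, a node that wins the channel sends up to $M$ packets. Huang, Ye and Lee derived the mean waiting time of this protocol in a decoupled model, where one node sees the others through fixed contention probabilities. We give a short, self-contained proof of their formula in the same model. Each pair of packets that meet in the buffer is counted twice, when the younger packet arrives and when the older one is sent. This gives two linear equations, whose solution is the formula. The proof covers every $M\le\infty$ for which the node is stable, provided that the busy periods of the other nodes have finite variance. If those busy periods are distributed like the node's own, the same equations show that the large-population form of the formula is accurate within a factor $(1+\lambda)/(1-\lambda)$, where $\lambda$ is the arrival rate per node.

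## I. Introduction

Slotted Aloha lets many nodes share a channel without a schedule, but every packet must win a contention of its own. Batch service reduces this cost by allowing the winner to keep the channel for up to $M$ packets. The gain in throughput is easy to compute. The delay is harder, because a packet may wait through several contentions and several batches before it is sent.

### A. Previous Works

For $M=1$, Dai [2] analyzed each node as a separate queue. Huang, Ye and Lee [1] extended this decoupled approach to batch service, treating the time between two batches of a node as a vacation. Their main result [1, Theorem 3] is a formula for the mean waiting time, with a simplified form for large populations.

Their proof follows a tagged packet. The residual vacation is computed for each of two vacation types by the method of [3]. The number of complete vacations is obtained by the method of [4], which splits the buffer at a gate, finds the size-biased position of a packet in its batch, and applies Little's law to the gated part. The large-population form rests on geometric approximations of generating functions. A later paper [5] treats a request-based variant of the protocol and obtains a geometric delay distribution.

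Formulas of this kind also occur in the theory of polling systems. There one first proves a decomposition theorem for the queue length or the workload [6], [7], and then computes the work that the server leaves behind. For limited service this was done by Everitt [8] and by Chang and Sandhu [9], and the role of the second factorial moment of the batch size is known from that literature. Cady [10] gave an elementary derivation for exhaustive and gated polling.

### B. Our Contributions

We count pairs of packets instead of following one packet. Two classical ideas lie behind the count. One is that the customers left behind by a first-in-first-out (FIFO) departure are those who arrived during its stay [11]. The other is that balancing a second moment determines a first moment [12]. Used together, they remove the need for residual times, a count of complete vacations, a decomposition theorem, or any information on the queue-length distribution beyond a finite moment.

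All results concern the decoupled model of [1], stated in Section II. Like [1], we do not prove that this model describes the coupled network. Our contributions are as follows.

1. We prove the exact formula of [1, Theorem 3] by one double count (Theorem 1). We assume that the other nodes' busy periods have finite variance and that a stability condition holds. This condition is necessary for a steady state to exist.
2. Under the symmetry assumption of [1], we prove the large-population form with an explicit error bound, uniform in $M$ and in the transmission probability (Theorem 2).

Section II states the model, and Section III establishes the steady state. Section IV proves the two theorems. Section V, which these proofs do not use, evaluates the quantities in the formula for large symmetric unsaturated networks. Section VI concludes.

## II. Overview of the Protocol and Model

There are $n$ nodes, with total arrival rate $\hat\lambda=n\lambda<1$. In a free slot, each backlogged node transmits with probability $r\in(0,1)$, and the attempt rate of the network is $G>0$. The batch size is $M\in\{1,2,\dots,\infty\}$, with the convention $1/\infty=0$. We observe one node and call the busy periods of the other nodes *foreign*.

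- **A1.** In each slot a packet arrives at the node with probability $\lambda>0$, independently of the past and of the contention outcomes and foreign busy periods drawn so far. It can be sent from the next slot on.
- **A2.** Packets are sent in FIFO order, one per slot. If the node wins a slot with $Q$ packets in its buffer, it begins in that slot a busy period of $B=\min\{Q,M\}$ slots.
- **A3.** Time is divided into *rounds*, each beginning with a free slot. If the buffer is nonempty, then, independently of the past, the round is
  - a busy period of the node, with probability $p_s=re^{-G}$;
  - a foreign busy period, with probability $p_w=(1-r)Ge^{-G}$;
  - one wasted slot, with probability $p_c=1-p_s-p_w>0$.

  If the buffer is empty, the round is a foreign busy period with probability $g=Ge^{-G}$, and a wasted slot otherwise. The lengths of foreign busy periods are independent copies of a random variable $X$ with $1\le X\le M$ and $E[X^2]<\infty$.

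The statements about large populations also use the symmetry of the nodes, as in [1].

- **A4.** $X$ has the steady-state distribution of $B$.

A packet *waits* in the slots strictly between its arrival slot and its transmission slot. Let $N_t$ be the number of packets waiting in slot $t$, and let $\overline W$ be the long-run average waiting time per packet.

## III. Vacation Model for an Access Node

A *cycle* consists of a busy period of the node and the following *vacation*, which lasts until the node wins again and may have length zero. A vacation has type 0 if it starts with an empty buffer, and type 1 otherwise. Let $U_i$ be the number of arrivals in a vacation of type $i$, with generating function $U_i(z)$.

A type-1 vacation contains on average $p_c/p_s$ wasted slots and $p_w/p_s$ foreign busy periods. Its mean length $\overline{Y_1}$ and its mean number of arrivals are therefore

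$$
\overline{Y_1}=\frac{p_c+p_wE[X]}{p_s},\qquad E[U_1]=\lambda\overline{Y_1}. \tag{1}
$$

A type-0 vacation runs to the end of the first round that contains an arrival, and then continues as a fresh type-1 vacation. Hence $E[U_0]\ge1+E[U_1]$. Both $U_0$ and $U_1$ have finite second moments, because $X$ does and the number of rounds in a type-1 vacation is geometric.

In a cycle that starts with $Q$ packets, let $L$ and $U$ be the numbers of arrivals in the busy period and in the vacation. The buffer contents after the busy period and after the cycle are

$$
P=Q-B+L,\qquad Q^+=P+U. \tag{2}
$$

Given $Q$, the variable $L$ is binomial with parameters $B$ and $\lambda$. Given $Q$ and $L$, the variable $U$ is distributed as $U_0$ if $P=0$, and as $U_1$ otherwise.

Thus the successive values of $Q$ form a Markov chain on $\{1,2,\dots\}$. It is irreducible, since the buffer can be emptied from every state and $U_0$ can take every positive value. We call the node *stable* if this chain is positive recurrent.

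**Lemma 1.** *Assume A1–A3 and*

$$
\lambda\overline{Y_1}<(1-\lambda)M. \tag{3}
$$

*Then the node is stable, and $E[QB]<\infty$ in steady state.*

*Proof.* We use the Foster–Lyapunov criterion [13, Theorems 11.3.4 and 14.3.7]. Suppose that an irreducible chain on $\{1,2,\dots\}$ satisfies $E[V(Q^+)\mid Q=q]\le V(q)-f(q)+C$ for all $q$, where $V,f\ge0$ and $f(q)\to\infty$. Then it is positive recurrent, and $E[f(Q)]\le C$ in steady state.

Take $V(q)=q^2$. If $M<\infty$ and $q>M$, the increment $Q^+-q$ has a fixed distribution with finite variance. Its mean is $-\varepsilon=\lambda\overline{Y_1}-(1-\lambda)M<0$, so $E[V(Q^+)\mid Q=q]=q^2-2\varepsilon q+O(1)$. If $M=\infty$, then $Q^+=L+U$, so $E[V(Q^+)\mid Q=q]=\lambda^2q^2+O(q)$. In both cases a small multiple of $q\min\{q,M\}$ serves as $f$. ∎

From now on, expectations refer to a steady-state cycle. Let $B(z)$ be the generating function of $B$, and put

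$$
p_0=\Pr\{P=0\},\qquad \overline B=B'(1),\qquad \delta=\frac{B''(1)}{2B'(1)}=\frac{E\binom B2}{\overline B}.
$$

Cut the time axis at the start of every cycle with $Q=1$. The resulting pieces are independent and identically distributed. By the renewal-reward theorem [14, Ch. VI], the mean per cycle of a nonnegative reward is its expected total in a piece, divided by the expected number of cycles in a piece. This mean is also the long-run average per cycle.

The buffer holds one packet at each cut, so a piece contains equally many arrivals and transmissions. No packet waits in the first slot of a piece, so every packet does all its waiting in the piece in which it arrives. These two facts give

$$
E[U]=(1-\lambda)\overline B,\qquad \overline B\,\overline W=E\sum_{t\in\text{cycle}}N_t. \tag{4}
$$

Condition (3) loses nothing. It always holds for $M=\infty$. For a stable node with finite $M$, we have $p_0>0$, and (4) gives $(1-\lambda)M\ge E[U]\ge\lambda\overline{Y_1}+p_0$.

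## IV. Delay Performance

### A. Counting Pairs

Call two packets $(i,j)$ a *pair* if $j$ arrives while $i$ is waiting. Under FIFO, this is the same as saying that $j$ is waiting while $i$ is sent. The pair *opens* when $j$ arrives and *closes* when $i$ is sent. Thus an arrival in slot $t$ opens $N_t$ pairs, and a transmission in slot $t$ closes $N_t$ pairs.

Some packet waits in every slot from the opening of a pair to its closing, so no pair crosses a cut. Hence the same mean number $\Pi$ of pairs opens and closes per cycle. By A1, slot $t$ opens $\lambda N_t$ pairs on average, given $N_t$. With (4), this gives

$$
\Pi=\lambda\overline B\,\overline W=E\sum_{t\in\text{busy period}}N_t, \tag{5}
$$

where the first expression counts openings and the second counts closings. We now evaluate $\Pi$ in terms of

$$
\kappa=\frac{E[B(Q-B)]}{\overline B},\qquad \overline R=\frac{E\binom U2}{\lambda\overline B}.
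$$

Packets are left out of a batch only if the batch is full, so $E[Q-B]=\kappa\overline B/M$. For $M=\infty$ both sides are zero, and $\kappa=0$.

*(a) Pairs that close.* Given $Q$, the mean of $N_t$ in the $k$-th slot of the busy period is $Q-k+\lambda(k-1)$. The sum over $k=1,\dots,B$ is $B(Q-B)+(1+\lambda)\binom B2$. Its mean is $\Pi$, which is therefore finite by Lemma 1. Dividing by $\overline B$, we obtain

$$
\lambda\overline W=\kappa+(1+\lambda)\delta. \tag{6}
$$

*(b) Pairs that open.* By A1 and the last expression in (5), the busy period opens $\lambda\Pi$ pairs on average. The vacation opens exactly $PU+\binom U2$ pairs, since each arrival pairs with the $P$ old packets and with the earlier arrivals of that vacation. The vacation has type 1 whenever $P>0$, so $E[PU]=\lambda\overline{Y_1}E[P]$. By (2), $E[P]=\overline B(\lambda+\kappa/M)$. Therefore

$$
\Pi=\lambda\Pi+\lambda\overline{Y_1}\,\overline B\left(\lambda+\frac\kappa M\right)+E\binom U2.
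$$

Dividing by $\lambda\overline B$, we obtain

$$
(1-\lambda)\overline W=\overline R+\overline{Y_1}\left(\lambda+\frac\kappa M\right). \tag{7}
$$

These two equations are the exact formula of [1, Theorem 3].

**Theorem 1.** *Under A1–A3 and (3), the mean waiting time is finite and equals*

$$
\overline W=
\frac{\dfrac{(1-\lambda)\left[p_0U_0''(1)+(1-p_0)U_1''(1)\right]}{2\lambda\left[p_0U_0'(1)+(1-p_0)U_1'(1)\right]}
+\overline{Y_1}\left[\lambda-\dfrac{(1+\lambda)B''(1)}{2MB'(1)}\right]}
{1-\lambda-\lambda\overline{Y_1}/M}. \tag{8}
$$

*Proof.* Substitute $\kappa$ from (6) into (7) and solve for $\overline W$. The first term of the numerator is $\overline R$, because $U$ has generating function $p_0U_0(z)+(1-p_0)U_1(z)$ and $\overline B=E[U]/(1-\lambda)$. ∎

### B. Large Populations

The second assertion of [1, Theorem 3] is that, for large $n$, (8) may be replaced by

$$
\overline W^{*}=\frac{\overline{Y_1}\left[1-\dfrac{(1+\lambda)B''(1)}{2MB'(1)}\right]}{1-\lambda-\lambda\overline{Y_1}/M}. \tag{9}
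$$

Both expressions typically grow with $n$, so we compare them by their ratio.

**Theorem 2.** *Under A1–A4 and (3),*

$$
1\le\frac{\overline W}{\overline W^{*}}\le\frac{1+\lambda}{1-\lambda}=\frac{n+\hat\lambda}{n-\hat\lambda}.
$$

*In particular, the ratio tends to 1 as $n\to\infty$, uniformly in $M$, $r$, $G$ and $\hat\lambda$.*

*Proof.* Split the $\binom U2$ pairs of vacation arrivals according to whether the two packets arrive in the same round.

After any round that contains an arrival, the rest of the vacation is a fresh type-1 vacation. So pairs from different rounds contribute $\lambda\overline{Y_1}E[U]$ on average.

A wasted slot contains no two arrivals. A foreign busy period contains on average $\lambda E[X]$ arrivals and $\lambda^2E\binom X2$ pairs of arrivals. By A4, the second number is $\lambda\delta$ times the first. So pairs from the same round contribute at most $\lambda\delta E[U]$. With (4), we get

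$$
\overline R=(1-\lambda)\overline{Y_1}+\eta,\qquad 0\le\eta\le(1-\lambda)\delta. \tag{10}
$$

Insert (10) in (7), and eliminate $\overline W$ by (6):

$$
\left(1-\lambda-\frac{\lambda\overline{Y_1}}M\right)\kappa+(1-\lambda^2)\delta=\lambda\overline{Y_1}+\lambda\eta.
$$

The first term is nonnegative by (3), and $\lambda\eta\le\lambda(1-\lambda)\delta$. It follows that

$$
\eta\le(1-\lambda)\delta\le\lambda\overline{Y_1}. \tag{11}
$$

By (10), the numerator of (8) exceeds that of (9) by exactly $\eta$. Since $B\le M$, we have $\delta/M\le1/2$, so the numerator of (9) is at least $(1-\lambda)\overline{Y_1}/2$. Hence $0\le\overline W/\overline W^{*}-1\le2\lambda/(1-\lambda)$. ∎

For finite $M$, a similar bound holds without A4. Since $X\le M$, the same count gives $\eta\le(1-\lambda)(M-1)/2$. Also $\overline{Y_1}\ge(1-r)/r$ by (1). The relative error is then at most $(M-1)r/(1-r)$, which is $O(1/n)$ for fixed $M$ when $r=O(1/n)$.

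### C. The Cases $M=1$ and $M=\infty$

For $M=1$, we have $\delta=\eta=0$ and $\overline{Y_1}=(1-p_s)/p_s$. So (9) is exact and reads $\overline W=(1-p_s)/(p_s-\lambda)$, the formula for classical slotted Aloha in [1, Section V-A].

For $M=\infty$, condition (3) always holds. Expression (9) becomes $\overline{Y_1}/(1-\lambda)$, as in [1, Section V-C].

## V. Attempt Rate

To evaluate (9), one needs $G$ and the first two moments of $B$. In [1], the model is closed by requiring that the channel carry the offered load:

$$
\hat\lambda=\frac{\overline B}{\overline B+1/g-1},\qquad\text{that is,}\qquad
\overline B=\frac{\hat\lambda}{1-\hat\lambda}\left(\frac1g-1\right). \tag{12}
$$

With A4 and (12), formula (1) becomes the expression for $\overline{Y_1}$ in [1, Eq. (13)]. We take A4 and (12) as hypotheses, and do not study the existence or uniqueness of their solutions.

The next result recovers the geometric limit and the attempt-rate equation of [1, Lemma 2 and Theorem 2] in the unsaturated regime. The limiting law is that of the classical bulk-service queue [15]. We put $\rho^\infty=0$ for $0<\rho<1$.

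**Theorem 3.** *Fix $M\le\infty$ and $\hat\lambda\in(0,1)$. For each large $n$, consider a stable node satisfying A1–A4 and (12). Suppose that $nr\to c$ and $G\to\gamma$, where $0<\gamma<c<\infty$, and put $\rho=\gamma/c$. Then*

$$
\Pr\{Q=k\}\to(1-\rho)\rho^{k-1},\qquad
B'(1)\to\sum_{0\le j<M}\rho^j,\qquad
B''(1)\to2\sum_{0\le j<M}j\rho^j.
$$

*Moreover,*

$$
\frac{1-\rho^M}{1-\rho}=\frac{\hat\lambda}{1-\hat\lambda}\left(\frac{e^\gamma}{\gamma}-1\right),
\qquad \lambda\overline W\to\frac{\rho}{1-\rho}. \tag{13}
$$

*Proof.* By (12), $\overline B$ has a finite limit $b\in[1,M]$, and $1-g+g\overline B=g\overline B/\hat\lambda$. Since $r\to0$, (1) gives

$$
\lambda\overline{Y_1}\to\rho b<M.
$$

By (11), $\delta$ is bounded, and hence so is $E[B^2]$. By Theorem 2, $\lambda\overline W$ is bounded. So (6) bounds $\kappa$ and $E[Q]=\overline B(1+\kappa/M)$. The stationary laws of $Q$ are therefore tight.

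Next we find the limit of the transition law (2). Let $z\in[0,1]$ and $y=1-\lambda(1-z)$. Conditioning on the first round, as in [1], gives $U_1(z)=p_s+[p_cy+p_wB(y)]U_1(z)$. Since $B''(1)$ is bounded,

$$
\frac1{U_1(z)}=1+\lambda\overline{Y_1}(1-z)+O(\lambda^2/p_s)\to1+\rho b(1-z).
$$

Thus $U_1$ converges in law to a geometric variable $\Gamma$ on $\{0,1,\dots\}$ with mean $\rho b$. A round contains an arrival with probability at least $\lambda$, and two or more with probability $O(\lambda^2)$. So $U_0$ converges in law to $1+\Gamma$. For fixed $Q$, we have $L\to0$ in probability. The transition probabilities of $Z=Q-1$ therefore converge to those of the irreducible chain

$$
Z^+=\max\{Z-M,0\}+\Gamma.
$$

By tightness, every limit point of the stationary laws of $Z$ is a stationary law of this chain, and there is at most one such law.

Choose $\sigma\in(0,1)$ with $\sum_{j=1}^M\sigma^j=\rho b$. If $Z$ has generating function $(1-\sigma)/(1-\sigma z)$, then $\max\{Z-M,0\}$ has generating function

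$$
1-\sigma^M+\sigma^M\frac{1-\sigma}{1-\sigma z}
=\frac{1-\sigma}{1-\sigma z}\,\bigl[1+\rho b(1-z)\bigr].
$$

Adding $\Gamma$ cancels the last factor. Hence this geometric law is stationary, and it is the limit law of $Z$. Since $E[B^2]$ is bounded, the means of $B$ converge, and $b=\sum_{0\le j<M}\sigma^j=\rho b/\sigma$. Thus $\sigma=\rho$, and (12) gives the first equation of (13).

For finite $M$, the limit of $B''(1)=2\sum_{0\le j<M}j\Pr\{B>j\}$ follows term by term. Theorem 2 then gives

$$
\lambda\overline W\to\frac{\rho\sum_{0\le j<M}(M-j)\rho^j}{M-\sum_{j=1}^M\rho^j}=\frac\rho{1-\rho}.
$$

For $M=\infty$, Theorem 2 gives $\lambda\overline W\to\rho b=\rho/(1-\rho)$. Since $\kappa=0$, (6) shows that $\delta$ has the same limit. So $B''(1)=2\delta\overline B\to2\rho/(1-\rho)^2$, as claimed. ∎

In this regime, $\overline W\sim G/[\lambda(nr-G)]$, so the batch size affects the leading term of the delay only through the attempt rate. For $n=30$, $\hat\lambda=0.3$ and $r=0.03$, (13) gives about 119 slots for $M=1$ and 59 slots for $M=2$. The values reported in [1] are 117 and 57.5.

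## VI. Conclusion

In the decoupled model, the mean waiting time of a stable node follows from counting pairs of packets as they open and as they close. The count uses two features of the protocol: packets are left out only of a full batch, and a backlogged node faces the same vacation whatever its backlog. For symmetric nodes, the same two equations bound the relative error of the large-population formula by $2\hat\lambda/(n-\hat\lambda)$.
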